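# A Dimension-Free Replica Formula for Inference with Matrix-Valued Unknowns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $N\times d$ matrix with i.i.d. rows from noisy measurements made by one rotationally invariant matrix. Existing exact analyses for general priors, including the state evolution of ML-Mat-VAMP, hold $d$ fixed. We prove that the mutual information per entry is within $O(N^{-1/24})$ of the value given by an explicit potential, whose minimizers are fixed points of that state evolution. The bound holds for **every $d$ and every row distribution**, and its constant depends only on the signal-to-noise ratio. In particular, $d$ may be proportional to $N$ or arbitrarily larger. The formula gives the Bayes-optimal limits of multi-task regression with any number of tasks. It reduces learning the input layer of a wide, multi-output two-layer network, on arbitrary data, to learning one neuron. It also shows that every capacity-achieving single-user code attains the optimal information rate in a large multiple-access system. The main tool is a conditional central limit theorem for random projections that needs neither independence nor a bound on $d$.

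## I. Introduction

Consider an unknown matrix $Z\in\mathbb R^{N\times d}$ observed through a noisy linear layer,
$$Y=WZ+\Xi. \tag{1}$$
Here $W\in\mathbb R^{M\times N}$ is known and rotationally invariant, and $\Xi$ has independent standard Gaussian entries. The rows $z_j$ of $Z$ are i.i.d., and each may come with side information $s_j$. We assume nothing about a row except a second moment. It may be the output of a deep row-wise network, a codeword, or the response of one neuron to an entire data set. Writing $S=(s_1,\dots,s_N)$, our problem is to determine
$$I_N:=\tfrac1N\, I(Z;Y\mid W,S) \tag{2}$$
and the minimum mean squared error (MMSE).

Pandit, Sahraee-Ardakan, Rangan, Schniter and Fletcher [1] extended vector approximate message passing [2] to networks with matrix-valued unknowns, of which (1) is the basic case. They described their algorithm, ML-Mat-VAMP, by a state evolution (SE) on $d\times d$ matrices as $N\to\infty$ with $d$ fixed. This leaves two questions. Do the SE equations determine the best performance of any estimator? And do they still do so when $d$, which counts tasks or hidden units in their applications, is as large as the other dimensions?

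For fixed $d$, the replica method predicts an answer to the first question [3]–[6]. For Gaussian $W$ and $d=1$ it was proved in [7], [8], and [9] treats Gaussian $W$ with fixed $d>1$. For rotationally invariant $W$ and $d=1$, it was proved for certain products of matrices in [10] and under a high-temperature condition in [11]. A slowly growing rank is allowed in [12], for the different problem of spiked matrices. Recent work on coded multiuser systems takes the replica prediction as a hypothesis [13].

The second question meets two obstacles. Proofs for fixed $d$ rely on the concentration of a $d\times d$ overlap matrix [14]. This matrix is an average of $N$ terms of rank one, and it does not concentrate once $d$ is comparable to $N$. The central limit theorem behind the SE also fails: if the rows are signed multiples of coordinate vectors, every combination of them is supported on $N$ of the $d$ coordinates.

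We show that the replica formula for (1) nevertheless holds with an error bound that is uniform over $d$ and over all priors. To our knowledge, no such formula was known for general priors with $d$ proportional to $N$, even for Gaussian $W$. We also show that this uniformity is false if a Lipschitz nonlinearity is inserted between $WZ$ and the noise.

The proof rests on a dichotomy (Theorem 3). Either a random projection of a random matrix is nearly Gaussian, or observing it reduces the uncertainty about the other projections. The reduction is measured by $\operatorname{Tr}(I+K)^{1/2}$, where $K$ is an average posterior covariance. This quantity is $O(d)$, so the second alternative cannot occur often. A cavity argument then gives the lower bound on $I_N$, without any concentration of $K$. The upper bound comes from an interpolation that inserts the eigenvalues of $W^{\mathsf T}W$ in decreasing order.

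Several ingredients have precedents. The cavity scheme is that of Aizenman, Sims and Starr [15], and averaging over a number of extra observations follows Montanari [16]. Conditional central limit theorems were used for $d=1$ in [7], [17]. Infinitesimal rotations appear in Stein's method in [18], and couplings through a common Brownian motion in [19], [20]. The passage from Wasserstein distance to entropy is due to Polyanskiy and Wu [21].

*Notation.* Rows of matrices are row vectors. We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$ for the Frobenius, operator and trace norms, and $\mathsf W_p$ for the Wasserstein distance. Scalar functions act on symmetric matrices through their eigenvalues. The symbols $\xi,\Xi$ denote fresh standard Gaussian noise. Constants $C$ depend only on the parameter $\rho$ of Assumption 2.

## II. Example Applications

### A. Multi-task Regression

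Take $W$ to be a design with $M$ samples and $N$ features, and let the columns of $Z$ be the coefficient vectors of $d$ tasks. The row distribution describes how the tasks are related, for example through a common support. Our results allow more tasks than features.

### B. Coded Multiple Access

Let $N$ users send codewords of length $d$ through a channel matrix $W$ that is constant over the block. Then (1) describes the receiver, and $I_N/d$ is the information rate per user. The natural order of limits here is $d\to\infty$ first, which is the opposite of the order in [1].

### C. Learning the Input Layer of a Wide Two-Layer Network

Let $X\in\mathbb R^{d\times p}$ hold $d$ training inputs, and let the outputs be
$$\sigma(XF_1)F_2+\Xi,\qquad F_1\in\mathbb R^{p\times N},\quad F_2\in\mathbb R^{N\times M}. \tag{3}$$
As in [1], $F_2$ is known and $F_1$ is to be learned. In [1] the data play the role of $W$, so they must be rotationally invariant and the width must be fixed.

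We transpose the model instead. If the columns $f_j$ of $F_1$ are i.i.d., then given $X$, the transpose of (3) is (1) with
$$W=F_2^{\mathsf T},\qquad z_j=\sigma(Xf_j)^{\mathsf T}.$$
The data are now arbitrary, and the randomness is placed on $F_2$. The regime of interest has $M$ proportional to the width $N$, and $d$ proportional to $p$. Since $d$ is now the sample size, this formulation requires a theory for unbounded $d$.

## III. The Matrix Potential

### A. Definition

For a $d\times d$ precision matrix $\Gamma\succeq0$, define the information and error matrix of one row:
$$\iota(\Gamma)=I(z;\,z\Gamma^{1/2}+\xi\mid s),\qquad \mathcal E(\Gamma)=\mathbb E\operatorname{Cov}(z\mid s,\ z\Gamma^{1/2}+\xi). \tag{4}$$
For a probability measure $\mu$ on $[0,1]$ and $x\ge0$, put
$$a_\mu(x)=\int\frac{d\mu(\lambda)}{1+\lambda x},\qquad \gamma_\mu(x)=\frac1{a_\mu(x)}\int\frac{\lambda\,d\mu(\lambda)}{1+\lambda x},$$
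$$g_\mu(x)=\int\log(1+\lambda x)\,d\mu(\lambda)+\log a_\mu(x). \tag{5}$$
Then $0\le\gamma_\mu\le1$ and $1+x\gamma_\mu=1/a_\mu$. Jensen's inequality gives $g_\mu\ge0$. The potential and its minimum are
$$\Psi_\mu(K)=\iota\big(\gamma_\mu(K)\big)+\tfrac12\operatorname{Tr}g_\mu(K),\qquad \Phi=\inf_{K\succeq0}\Psi_\mu(K). \tag{6}$$
We drop the subscript when $\mu$ is the empirical spectral law of $W^{\mathsf T}W$. For $d=1$, (6) is the potential of [4], [5] after a change of variable.

### B. Relation to ML-Mat-VAMP

With MMSE denoisers and matched precisions, the SE of [1], [2] for (1) takes the form
$$\Gamma_k^+=\mathcal E(\Gamma_k^-)^{-1}-\Gamma_k^-,\qquad \Gamma_{k+1}^-=\Big[\int(\Gamma_k^++\lambda I)^{-1}d\mu\Big]^{-1}-\Gamma_k^+. \tag{7}$$
In terms of $K=(\Gamma^+)^{-1}$, its fixed points satisfy $\Gamma^-=\gamma(K)$ and
$$\mathcal E(\gamma(K))=K\,a(K). \tag{8}$$

**Lemma 1.** *The infimum in (6) is attained. Unless $\mu$ is a point mass, in which case $\Psi$ is constant, every minimizer satisfies (8).*

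## IV. Analysis in the Large System Limit

### A. Assumptions

**Assumption 1 (weights).** We have $W^{\mathsf T}W=V^{\mathsf T}\operatorname{diag}(\lambda_1,\dots,\lambda_N)V$, where $V$ is Haar distributed on the orthogonal group. The $\lambda_j\in[0,1]$ are deterministic, with empirical law $\mu$.

**Assumption 2 (rows).** The pairs $(z_j,s_j)$ are i.i.d. with $\mathbb E\|z_j\|^2\le\rho d$. These pairs, $W$ and $\Xi$ are independent.

Any bounded spectrum can be brought into $[0,1]$ by rescaling $Z$, so $\rho$ is a bound on the signal-to-noise ratio.

### B. Main Results

**Theorem 1.** *Under Assumptions 1 and 2, for all $N\ge1$ and all $d\ge1$,*
$$-C\,N^{-1/24}\ \le\ \frac{I_N-\Phi}{d}\ \le\ \rho\sqrt{\frac{\log N}{2N}}. \tag{9}$$

No limit is taken in (9), so the prior, the spectrum and $d$ may all depend on $N$ in any way. We have not optimized the exponent.

The next result says that each row is estimated as well as if it were observed alone through a Gaussian channel of precision $\gamma(K)$. Call $K$ a *near-minimizer* if $\Psi(K)\le\Phi+dN^{-1/24}$.

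**Theorem 2.** *Each of the following statements holds for all $t\in[0,1]$ outside a set of measure at most $CN^{-1/96}$.*

*(a) Attach to each row a vector $f_j$ of any dimension, such that the triples $(f_j,z_j,s_j)$ are i.i.d., independent of $(W,\Xi)$, and $\mathbb E\|f_j\|^2\le\rho d$. Enlarge the side information to $s_j^t=(s_j,\sqrt t f_j+\xi_j)$. Then every near-minimizer $K$ of the resulting potential satisfies*
$$\frac1d\Big\|\mathbb E\operatorname{Cov}(f_1\mid Y,W,S^t)-\mathbb E\operatorname{Cov}\big(f\mid s^t,\ z\gamma(K)^{1/2}+\xi\big)\Big\|_1\le CN^{-1/96}. \tag{10}$$

*(b) Let $Y=\sqrt t\,WZ+\Xi$ and $\widehat Z=\mathbb E[Z\mid Y,W,S]$. If $K$ is a near-minimizer of the potential for the rows $\sqrt t\,z_j$, and $\Gamma=\gamma(K)$, then*
$$\frac1d\Big|\tfrac1N\mathbb E\|W(Z-\widehat Z)\|^2-\operatorname{Tr}\Gamma\mathcal E(t\Gamma)\Big|\le CN^{-1/96}. \tag{11}$$

The exceptional set accounts for phase transitions. For $f=z$, the extra observation in (a) is equivalent to adding $t$ to every $\lambda_j$. In the network (3), taking $f_j$ to be the weights of neuron $j$ gives the parameter error in the presence of side information, which may be arbitrarily weak.

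Suppose that (7) converges to a near-minimizer. By Lemma 1, any limit of (7) is one if (8) has a unique solution. The error predicted by the SE is then Bayes-optimal in the sense of Theorem 2. We do not claim here that the SE tracks the iterates of the algorithm when $d$ grows.

Symmetry reduces the dimension of the minimization.

**Corollary 1.** *Suppose the law of $(z,s)$ is invariant under $z\mapsto zO$ for all $O$ in a group of orthogonal matrices. Then the infimum in (6) may be restricted to $K$ that commute with the group. For the group of signed permutations, it is an infimum over $K=xI$.*

## V. Consequences and a Limitation

### A. Single-User Codes in Multiple Access

Fix $R_0>0$ and define $\gamma_0$ by $\frac12\log(1+\rho\gamma_0)=R_0$. For each $d$, let $z$ be uniform on a codebook of at most $e^{R_0d}$ words with $\mathbb E\|z\|^2\le\rho d$, and take no side information. Call this sequence *capacity-achieving* if $\iota(\gamma_0I)/d\to R_0$. By Fano's inequality, this holds whenever the rates tend to $R_0$ and the error probability vanishes on the single-user Gaussian channel of capacity $R_0$.

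**Corollary 2.** *If all users employ the same capacity-achieving code, then*
$$\Big|\frac{I_N}{d}-\min\Big\{R_0,\ \tfrac12\int\log(1+\rho\lambda)\,d\mu\Big\}\Big|\le CN^{-1/24}+\varepsilon_d,$$
*where $\varepsilon_d\to0$ as $d\to\infty$ and does not depend on $N$ or $\mu$.*

The minimum is the largest value permitted by the code rate and the sum capacity. No random coding is involved. For example, the users may share one lattice code, although combinations of lattice codewords are far from Gaussian for special channel matrices [22].

### B. The Learning Curve of a Wide Network

In (3), let $|\sigma|\le\sqrt\rho$, let $F_2^{\mathsf T}$ satisfy Assumption 1, and let the inputs be i.i.d. from any distribution. Define the single-neuron quantity
$$\Phi_d=\mathbb E_X\min_{K\succeq0}\Big\{I\big(f;\ \sigma(Xf)^{\mathsf T}\gamma(K)^{1/2}+\xi\big)+\tfrac12\operatorname{Tr}g(K)\Big\},$$
where the information is computed with $X$ fixed, and $\Phi_0=0$. Let $\mathcal R_d$ be the Bayes-optimal test log-loss after $d$ samples, minus the loss of a predictor that knows $F_1$.

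**Corollary 3.** *For $1\le k\le d$,*
$$\frac{\Phi_{d+k}-\Phi_d}{k}-\frac{Cd}{kN^{1/24}}\ \le\ \frac{\mathcal R_d}{N}\ \le\ \frac{\Phi_d-\Phi_{d-k}}{k}+\frac{Cd}{kN^{1/24}}.$$

### C. Nonlinear Output Layers

The networks of [1] also allow a row-wise nonlinearity after $W$. In that generality, no formula can be uniform over priors.

**Proposition 1.** *There are priors on $\mathbb R^{2d}$ with identity covariance, and $\sqrt2$-Lipschitz maps $\phi:\mathbb R^{2d}\to\mathbb R^d$, with the following property. For $W$ Haar orthogonal and $\mathcal J_{N,d}=I(Z;\phi(WZ)+\Xi\mid W)/(Nd)$,*
$$\lim_{d\to\infty}\mathcal J_{N,d}=0\ \text{ for every }N,\qquad \liminf_{N\to\infty}\mathcal J_{N,d}\ge c\ \text{ for every }d,$$
*where $c>0$ is an absolute constant.*

## Conclusions

For a rotationally invariant linear layer with Gaussian noise, the fixed points of the matrix SE determine the Bayes-optimal limits for any number of columns and any row prior of bounded energy. Only the number of rows has to be large. Proposition 1 shows that a corresponding theory for nonlinear output layers must restrict the prior or the growth of $d$. Finding the right restriction, and the sharp rate in (9), remain open.

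## Appendix A. Gaussian Channel Details

Let $y$ be a square-integrable random vector, with any side information. Let $J(H)$ and $E(H)$ be the conditional information and the error matrix in the channel $yH^{1/2}+\xi$. Independent observations with precisions $H$ and $B$ are equivalent to one with precision $H+B$, so $E$ is nonincreasing in the semidefinite order. The I-MMSE identity states that $\nabla J=E/2$ [23], [24]. Together with the Gaussian bound on entropy, it gives, for $B\succeq0$,
$$\tfrac12\operatorname{Tr}BE(H+B)\le J(H+B)-J(H)\le\tfrac12\log\det\big(I+B^{1/2}E(H)B^{1/2}\big). \tag{12}$$
Since $\log(1+x)\le\min(x,\sqrt x)$ and $\|E^{1/2}B^{1/2}\|_1\le\|E^{1/2}\|\,\|B^{1/2}\|$, we also have
$$J(H+B)-J(H)\le\tfrac12\min\Big\{\operatorname{Tr}BE(H),\ \sqrt{\operatorname{Tr}B\,\operatorname{Tr}E(H)}\Big\}. \tag{13}$$
In particular, $I_N$ and $\Phi\le\Psi(0)$ both lie in $[0,\rho d/2]$.

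**Lemma 2** (after [21]). *Suppose each of $y,y'\in\mathbb R^n$ is a square-integrable vector plus independent standard Gaussian noise, and $\mathbb E\|y-y'\|^2\le w^2$. Then their differential entropies differ by at most $\sqrt n\,w+w^2/2$.*

*Proof.* The density $q$ of $y'$ satisfies $-\nabla^2\log q\preceq I$ and $\mathbb E\|\nabla\log q(y')\|^2\le n$. The entropy of $y$ is at most $-\mathbb E\log q(y)$. By Taylor's formula at $y'$, this is at most $-\mathbb E\log q(y')+\sqrt n\,w+w^2/2$. Now exchange $y$ and $y'$. ∎

**Lemma 3.** *For laws $\mu,\nu$ on $[0,1]$ and $K\succeq0$,*
$$|\Psi_\mu(K)-\Psi_\nu(K)|\le C\,\mathsf W_1(\mu,\nu)^{1/4}\,(d+\operatorname{Tr}K).$$

*Proof.* Put $w=\mathsf W_1(\mu,\nu)\le1$. We have $|a_\mu-a_\nu|\le wx$ and $a_\mu,a_\nu\ge1/(1+x)$. Hence
$$|g_\mu-g_\nu|\le wx+\log(1+wx(1+x))\le2\sqrt w(1+x).$$
From $1+x\gamma=1/a$ we get
$$|\gamma_\mu-\gamma_\nu|\le\min\{1,w(1+x)^2\}\le\sqrt w(1+x).$$
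Apply the second bound in (13) with $B=\sqrt w(I+K)$. ∎

## Appendix B. Proof of Theorem 1

The upper bound uses only Appendix A. The lower bound also uses Theorem 3, a general result on random projections that is stated in Appendix C and proved in Appendix D.

### B.1. Upper Bound

Let $u_j$ be the rows of $VZ$, so that $\mathbb E\|u_j\|^2\le\rho d$. For $\Lambda_j\succeq0$, set
$$J(\Lambda_1,\dots,\Lambda_N)=I\big(Z;(u_j\Lambda_j^{1/2}+\xi_j)_{j\le N}\mid V,S\big).$$
Then $J(\lambda_1I,\dots,\lambda_NI)=NI_N$ and $J(\Gamma,\dots,\Gamma)=N\iota(\Gamma)$. The case $N=1$ is an identity, so assume $N\ge2$.

Fix $K\succeq0$ and order $\lambda_1\ge\dots\ge\lambda_N$. Let $n_k=N-k+1$, and let $\mu_k$ be the empirical law of $\lambda_k,\dots,\lambda_N$. Define the commuting matrices
$$A_k=a_{\mu_k}(K),\qquad \Gamma_k=\gamma_{\mu_k}(K),\qquad B_k=(I+\lambda_kK)^{-1},$$
and, for $k<N$,
$$D_k=\lambda_kI-\Gamma_{k+1},\qquad T_k=B_kA_k^{-1}.$$
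The ordering gives $0\preceq D_k\preceq I$ and $0\prec T_k\preceq I$. From $n_kA_k=\sum_{j\ge k}B_j$ and $n_kA_k\Gamma_k=\sum_{j\ge k}\lambda_jB_j$, we obtain
$$n_k(\Gamma_k-\Gamma_{k+1})=D_kT_k,\qquad A_{k+1}A_k^{-1}=I+(I-T_k)/n_{k+1}. \tag{14}$$

Let $J_k(\Gamma,t)$ be the value of $J$ when $\Lambda_j=(\lambda_j+t)I$ for $j<k$ and $\Lambda_j=\Gamma+tI$ for $j\ge k$. In this system $u_k,\dots,u_N$ have a common error matrix $E_k(\Gamma,t)$, by exchangeability of the rows of $V$.

We first lower these $n_k$ precisions from $\Gamma_k$ to $\Gamma_{k+1}$, and then raise that of $u_k$ by $D_k$. By (12) and (14),
$$J_k(\Gamma_{k+1},t)-J_k(\Gamma_k,t)\le-\tfrac12\operatorname{Tr}D_kT_kE_k(\Gamma_k,t),$$
$$J_{k+1}(\Gamma_{k+1},t)-J_k(\Gamma_{k+1},t)\le c_k+\tfrac12\operatorname{Tr}D_kT_kE_k(\Gamma_{k+1},t),$$
where $c_k=\frac12\operatorname{Tr}(T_k-I-\log T_k)$. The second line uses $\log\det A\le\operatorname{Tr}(T_kA)-d-\log\det T_k$ for $A\succ0$.

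Since $\Gamma_k\preceq\Gamma_{k+1}+I/n_k$, we have $E_k(\Gamma_k,t)\succeq E_k(\Gamma_{k+1},t+1/n_k)$. Put $\eta_k(t)=\operatorname{Tr}E_k(\Gamma_{k+1},t)\in[0,\rho d]$. Adding the two inequalities and using $0\preceq D_kT_k\preceq I$ gives
$$J_{k+1}(\Gamma_{k+1},t)-J_k(\Gamma_k,t)\le c_k+\tfrac12\big[\eta_k(t)-\eta_k(t+1/n_k)\big]. \tag{15}$$
The average of the bracket over $t\in[0,\tau]$ is at most $\rho d/(n_k\tau)$.

The second identity in (14) gives $I-T_k\succeq n_{k+1}(\log A_{k+1}-\log A_k)$. Therefore
$$2c_k\le\operatorname{Tr}\big(-\log B_k+n_k\log A_k-n_{k+1}\log A_{k+1}\big).$$
Since $A_N=B_N$, these bounds sum to $\sum_{k<N}2c_k\le N\operatorname{Tr}g(K)$.

Finally, $J_N(\Gamma_N,t)\ge NI_N$ and $J_1(\Gamma_1,t)\le N\iota(\gamma(K))+N\rho dt/2$. Summing (15) over $k<N$ and averaging over $t$, we get
$$I_N\le\Psi(K)+\rho d\Big(\frac\tau4+\frac{\log N}{2N\tau}\Big).$$
Take $\tau=\sqrt{2\log N/N}$ and minimize over $K$. ∎

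### B.2. Lower Bound

For a list $\mathcal L$ of numbers in $[0,1]$, let $F(\mathcal L)$ be $I(Z;Y\mid W,S)$ in the model with $|\mathcal L|$ rows and eigenvalues $\mathcal L$. This function is symmetric in the entries of the list. By (13), it is $(\rho d/2)$-Lipschitz in each entry.

Set $L=\lceil N^{1/6}\rceil$ and $m=\lceil N^{5/6}\rceil$. We may assume $m\le N/4$, since bounded $N$ is covered by enlarging $C$. Draw $\ell_1,\ell_2,\dots$ independently from $\mu$ and round each to the nearest multiple of $1/L$. Draw $\kappa$ uniformly from $\{1,\dots,m\}$. Let $\mathcal L_n$ consist of $\ell_1,\dots,\ell_n$, together with $\kappa$ ones and $m+2-\kappa$ zeros. Put $F_n=\mathbb EF(\mathcal L_n)$.

**Lemma 4.** *For $n\ge1$, with $w_n=1/L+n^{-1/2}+m/n$,*
$$F_n-F_{n-1}\ge\Phi-Cd\big(L^{4/3}m^{-1/3}+w_n^{1/4}\big). \tag{16}$$

The lemma implies the lower bound. Indeed, $L^{4/3}m^{-1/3}\le CN^{-1/18}$ and $\sum_{n\le N}w_n^{1/4}\le CN^{23/24}$. Since $F_0\ge0$ and $\Phi\le\rho d/2$, summing (16) gives
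$$F_{N-m-2}\ge N\Phi-CdN^{23/24}.$$
The list $\mathcal L_{N-m-2}$ has length $N$, and its empirical law has expected $\mathsf W_1$ distance at most $CN^{-1/6}$ from $\mu$. The Lipschitz property then gives $|F_{N-m-2}-NI_N|\le CdN^{5/6}$, and (9) follows.

*Proof of Lemma 4.* By exchangeability, $F_n-F_{n-1}$ is the expected loss in $F$ when a uniformly chosen one of $\ell_1,\dots,\ell_n$ is deleted from $\mathcal L_n$.

*Step 1: A system common to both sizes.* Fix $\mathcal L_n$, of length $N'=n+m+2$. Let its distinct values be $0=t_0<\dots<t_r=1$, with multiplicities $m_0,\dots,m_r$. Then $1\le r\le L$ and $m_0\ge2$, and $r$ does not depend on $\kappa$.

Let $P_k$ be the eigenprojections of $W^{\mathsf T}W$, and let $e$ be the last coordinate vector of $\mathbb R^{N'}$. Define
$$v_k=\|P_ke\|,\qquad e_k=P_ke/v_k,\qquad \mathcal H_k=\operatorname{Range}(P_k)\cap e^\perp.$$
Almost surely $v_k>0$ and $\dim\mathcal H_k=m_k-1$. The column $v=(v_0,\dots,v_r)^{\mathsf T}$ is a unit vector. Choose, as a function of $v$, a matrix $O\in\mathbb R^{(r+1)\times r}$ whose columns are an orthonormal basis of $v^\perp$. With $\widetilde Q=[e_0\cdots e_r]\,O$, we have
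$$[e_0\cdots e_r]=ev^{\mathsf T}+\widetilde QO^{\mathsf T}.$$

The spaces $\mathcal H_k$ and the columns of $\widetilde Q$ form an orthogonal decomposition of $e^\perp=\mathbb R^{N'-1}$. Orthogonal maps fixing $e$ preserve $v$ and the law of the $P_k$, and they act transitively on such decompositions. The decomposition is therefore uniformly distributed and independent of $v$.

Let $Z'$ be the first $N'-1$ rows, and let $(z,s)$ belong to the last row. The observations along $\mathcal H_1,\dots,\mathcal H_r$ involve only $Z'$. Call them the *base system*, and let $F_{\rm base}$ be their information about $Z'$, given these spaces and the side information. Let $\mathcal F$ be generated by these spaces, these observations and $s_1,\dots,s_{N'-1}$.

The orthogonal complement of $\mathcal H_1\oplus\dots\oplus\mathcal H_r$ in $\mathbb R^{N'-1}$ has dimension $h=m_0-1+r>r$. Choose an orthonormal basis of it as a function of these spaces. Let $U\in\mathbb R^{h\times d}$ and $Q\in\mathbb R^{h\times r}$ be the coordinates of $Z'$ and $\widetilde Q$ along this basis. Then $Q$ is a uniform orthonormal frame, independent of $(\mathcal F,U,v)$. With $\Lambda=\operatorname{diag}(t_0,\dots,t_r)$, the chain rule gives
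$$F(\mathcal L_n)=F_{\rm base}+I\big(U,z;\ \Lambda^{1/2}(vz+OQ^{\mathsf T}U)+\Xi\mid\mathcal F,Q,v,s\big). \tag{17}$$

Now delete one copy of $t_j$ from the list. Adjoin the $r$ columns of $\widetilde Q$, in order, to the $r$ spaces $\mathcal H_k$ with $k\ne j$. This produces uniformly distributed eigenspaces for the shorter list. If $\Lambda_{-j}$ is $\Lambda$ with the entry $t_j$ removed, then
$$F(\mathcal L_n\setminus t_j)=F_{\rm base}+I\big(U;\ \Lambda_{-j}^{1/2}Q^{\mathsf T}U+\Xi\mid\mathcal F,Q\big). \tag{18}$$

*Step 2: Gaussian replacement.* Apply Theorem 3 to the law of $U$ given $\mathcal F$, and let $K,K',\Delta$ be as in (21). The unobserved space is uniform and independent of $Z'$, so $\mathbb E[\operatorname{Tr}K\mid\mathcal L_n]\le\rho d$.

Fix $\ell_1,\dots,\ell_n$. The base system depends on $\kappa$ only through $\dim\mathcal H_r$, which increases by one when $\kappa$ does. It remains well defined, with $h\ge1$, for $\kappa\le m+r$. By concavity,
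$$\varphi(\kappa):=\mathbb E\operatorname{Tr}(I+K)^{1/2}\in[0,\ d\sqrt{1+\rho}].$$

Adding the observation $Q^{\mathsf T}U+\Xi$ to the base system enlarges $\mathcal H_r$ by $r$ uniformly chosen directions, because $t_r=1$. Thus $K'$ at $\kappa$ has the law of $K$ at $\kappa+r$. Averaging over $\kappa$ gives a telescoping sum:
$$\mathbb E\Delta=\frac1m\sum_{\kappa=1}^m\big[\varphi(\kappa)-\varphi(\kappa+r)\big]\le\frac{Ld\sqrt{1+\rho}}{m}. \tag{19}$$

Use (23) with $\theta=(m/L)^{2/3}$. In (17), condition also on $(v,s)$ and take $B=\Lambda^{1/2}O$ and $T=\Lambda^{1/2}vz$. In (18), take $B=\Lambda_{-j}^{1/2}$ and $T=0$. By (19) and Jensen's inequality, we may replace $Q^{\mathsf T}U$ in both formulas by a matrix $G$ with independent $\mathcal N(0,K)$ rows. The total expected error is at most $CdL(L/m)^{1/3}$.

*Step 3: The Gaussian terms.* After this replacement, the conditional information in (18) equals $\frac12\sum_{k\ne j}\log\det(I+t_kK)$.

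For (17), work in an eigenbasis of $K$ and put $b=\Lambda^{1/2}v$. The output column belonging to an eigenvalue $x$ is $b$ times one coordinate of $z$, plus Gaussian noise with covariance
$$\Sigma_x=I+x\Lambda-xbb^{\mathsf T}.$$
These noises are independent across columns. Let $\nu=\sum_kv_k^2\delta_{t_k}$. Since $1-xb^{\mathsf T}(I+x\Lambda)^{-1}b=a_\nu(x)$, the rank-one update formulas give
$$\det\Sigma_x=a_\nu(x)\det(I+x\Lambda),\qquad b^{\mathsf T}\Sigma_x^{-1}b=\gamma_\nu(x).$$
The information about $z$ is therefore $\iota(\gamma_\nu(K))$. The information about $G$ given $z$ is $\frac12\sum_x\log\det\Sigma_x$, summed over the eigenvalues of $K$.

Subtract the two expressions, and average $t_j$ over the empirical law $\hat\mu$ of $\ell_1,\dots,\ell_n$. The result is
$$\Psi_\nu(K)+\tfrac12\int\log\det(I+\lambda K)\,d(\hat\mu-\nu)(\lambda). \tag{20}$$

*Step 4: Return to $\mu$.* The integrand in (20) is $(\operatorname{Tr}K)$-Lipschitz in $\lambda$. By Lemma 3, (20) is at least
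$$\Psi_\mu(K)-C(d+\operatorname{Tr}K)\big(\mathsf W_1(\nu,\mu)+\mathsf W_1(\hat\mu,\mu)\big)^{1/4}.$$
Although $K$ is random, $\Psi_\mu(K)\ge\Phi$ for every realization.

Given the list, $\nu([0,t])$ is a beta variable for $0\le t<1$. Its mean is the fraction of entries in $[0,t]$, and its variance is at most $1/(2N')$. Writing $\mathsf W_1$ as the $L^1$ distance between distribution functions, we obtain
$$\mathbb E\big[\mathsf W_1(\nu,\mu)+\mathsf W_1(\hat\mu,\mu)\big]\le Cw_n.$$
Given the list, $K$ is independent of $v$ and has expected trace at most $\rho d$. Taking expectations and adding the error from Step 2 proves (16). ∎

## Appendix C. General Random Projections

Let $U\in\mathbb R^{h\times d}$ be any square-integrable random matrix. Its rows need not be independent. For $1\le r<h$, let $Q\in\mathbb R^{h\times r}$ be a uniform orthonormal frame independent of $U$. Put
$$P=I-QQ^{\mathsf T},\qquad R=Q^{\mathsf T}(U-\mathbb EU)+\Xi,\qquad \widehat U=\mathbb E[U\mid Q,R].$$
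We compare the average row covariance before and after observing $R$:
$$K=\frac{\mathbb E[(U-\mathbb EU)^{\mathsf T}(U-\mathbb EU)]}{h},\qquad K'=\frac{\mathbb E[(U-\widehat U)^{\mathsf T}P(U-\widehat U)\mid Q,R]}{h-r},$$
$$\Delta=\operatorname{Tr}(I+K)^{1/2}-\mathbb E\operatorname{Tr}(I+K')^{1/2}. \tag{21}$$
Let $G\in\mathbb R^{r\times d}$ have independent $\mathcal N(0,K)$ rows.

**Theorem 3.** *We have $\Delta\ge0$, and the following hold for every $\theta\ge1$.*

*(a) If $\Pi$ is the spectral projection of $K$ onto $[0,\theta]$, then*
$$\mathbb E\,\mathsf W_2^2\big(\operatorname{Law}(R\Pi\mid Q),\ \operatorname{Law}((G+\Xi)\Pi)\big)\le2r\sqrt{1+\theta}\,\Delta. \tag{22}$$

*(b) Let $B\in\mathbb R^{p\times r}$ with $\|B\|_{\rm op}\le1$ and $p\le r+1$. Let $T\in\mathbb R^{p\times d}$ be square-integrable and independent of everything else. Then*
$$\big|I(U,T;BQ^{\mathsf T}U+T+\Xi\mid Q)-I(G,T;BG+T+\Xi)\big|$$
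$$\le2(r+1)\Big[\theta^{1/4}\sqrt{d\Delta}+\theta^{1/2}\Delta+\theta^{-1/2}\big(\operatorname{Tr}K+\mathbb E\|T\|^2\big)\Big]. \tag{23}$$

## Appendix D. Proof of Theorem 3

We may assume $\mathbb EU=0$. Write $\Omega=I+K$ and $\Omega'=I+K'$. Since $\mathbb EP=(1-r/h)I$, the law of total covariance gives
$$\Omega-\mathbb E\Omega'=\frac{\mathbb E[\widehat U^{\mathsf T}P\widehat U]}{h-r}\succeq0. \tag{24}$$
The matrix square root is operator monotone and operator concave. Hence $D:=\Omega^{1/2}-\mathbb E[\Omega'^{1/2}]\succeq0$, and $\Delta=\operatorname{Tr}D\ge0$.

### D.1. Proof of (a)

We use the mimicking theorem of Brunick and Shreve [25, Cor. 3.7]. Suppose $dx_t=b_t\,dt+\sigma_t\,d\beta_t$, where $\beta$ is a Brownian motion, the coefficients are adapted, and $\mathbb E\int_0^t(\|b_s\|+\|\sigma_s\sigma_s^{\mathsf T}\|)\,ds<\infty$ for all $t$. Then the stochastic differential equation with drift $\mathbb E[b_t\mid x_t=\cdot\,]$ and diffusion matrix $\mathbb E[\sigma_t\sigma_t^{\mathsf T}\mid x_t=\cdot\,]$ has a weak solution with the same one-time marginals as $x$. After extending the probability space, any measurable factorization of the diffusion matrix may be used to write this equation [26, Ch. II, Thm. 7.1′].

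*A moving frame.* Put $c^2=2/(h-r)$. Let $\beta$ be an $h\times r$ Brownian matrix, and solve
$$dQ_t=-Q_t\,dt+cP_t\,d\beta_t,\qquad P_t=I-Q_tQ_t^{\mathsf T}, \tag{25}$$
starting from a uniform frame. Itô's formula shows that the constraint $Q_t^{\mathsf T}Q_t=I$ is preserved. The equation is invariant under left multiplication by orthogonal matrices, so $Q_t$ is uniform for all $t$.

Let $\widetilde U=U+\widetilde\Xi$, where $\widetilde\Xi$ is $h\times d$ standard Gaussian noise, and take $\widetilde U$ independent of the frame process. Then $R_t=Q_t^{\mathsf T}\widetilde U$ satisfies
$$dR_t=-R_t\,dt+c\,d\beta_t^{\mathsf T}P_t\widetilde U,$$
and $(Q_t,R_t)$ has the law of $(Q,R)$ for every $t$. Given $Q$, the noise $P\widetilde\Xi$ is independent of $(U,Q^{\mathsf T}\widetilde\Xi)$. Consequently,
$$\mathbb E[P\widetilde U\mid Q,R]=P\widehat U,\qquad \mathbb E[\widetilde U^{\mathsf T}P\widetilde U\mid Q,R]=\widehat U^{\mathsf T}P\widehat U+(h-r)\Omega'.$$

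The mimicking theorem now supplies a process, again denoted $(Q_t,R_t)$, with the same one-time law. It solves (25) together with
$$dR_t=-R_t\,dt+c\,d\beta_t^{\mathsf T}P_t\widehat U_t+\sqrt2\,d\beta'_t\,(\Omega'_t)^{1/2}. \tag{26}$$
Here $\widehat U_t$ and $\Omega'_t$ are the functions $\widehat U$ and $\Omega'$ evaluated at $(Q_t,R_t)$. The $r\times d$ Brownian matrix $\beta'$ is independent of $(Q_0,\beta)$.

*The coupling.* Let $\bar R$ solve
$$d\bar R_t=-\bar R_t\,dt+\sqrt2\,d\beta'_t\,\Omega^{1/2},$$
from an independent initial value distributed as $G+\Xi$. This law is stationary. The coefficients of (25) are locally Lipschitz, so $Q_t$ is a function of $(Q_0,\beta)$. Hence $\bar R_t$ is independent of $Q_t$. The left side of (22) is therefore at most $\mathbb E\|(R_t-\bar R_t)\Pi\|^2$ for every $t$.

The difference $R_t-\bar R_t$ has drift $-(R_t-\bar R_t)$, and the one-time law of its diffusion coefficients does not depend on $t$. Itô's isometry and (24) give
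$$\lim_{t\to\infty}\mathbb E\big[(R_t-\bar R_t)^{\mathsf T}(R_t-\bar R_t)\big]=r\,\mathbb E\Big[\frac{\widehat U^{\mathsf T}P\widehat U}{h-r}+\big(\Omega'^{1/2}-\Omega^{1/2}\big)^2\Big]=r\big(\Omega^{1/2}D+D\Omega^{1/2}\big).$$
Since $D\succeq0$ and $0\preceq\Pi\Omega^{1/2}\preceq\sqrt{1+\theta}\,I$, the trace of this matrix against $\Pi$ is at most $2r\sqrt{1+\theta}\,\Delta$. ∎

### D.2. Proof of (b)

The two channel outputs can be realized as
$$BR+T+(I-BB^{\mathsf T})^{1/2}\Xi'\qquad\text{and}\qquad B\bar R+T+(I-BB^{\mathsf T})^{1/2}\Xi',$$
where $\bar R$ is distributed as $G+\Xi$ and $\Xi'$ is fresh noise.

First multiply both outputs on the right by $\Pi$. Given $Q$, each is then a signal plus standard Gaussian noise, in dimension at most $pd$. By (a), Lemma 2 and Jensen's inequality, the two informations differ by at most $\sqrt{pd}\,w+w^2/2$, where $w^2=2r\sqrt{1+\theta}\,\Delta$. This accounts for the first two terms of (23).

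The remaining part of each output has dimension $p\operatorname{rank}(I-\Pi)\le p\operatorname{Tr}K/\theta$. Each signal has total variance at most $r\operatorname{Tr}K+\mathbb E\|T\|^2$. By (13), restoring this part raises either information by an amount between $0$ and
$$\tfrac12\sqrt{\frac{p\operatorname{Tr}K}{\theta}\big(r\operatorname{Tr}K+\mathbb E\|T\|^2\big)}.$$
This is at most the last term of (23). ∎

## Appendix E. Remaining Proofs

### E.1. Proof of Lemma 1

If $\mu$ is a point mass, then $\gamma$ is constant and $g=0$. Otherwise, differentiation gives
$$\gamma'(x)=-\operatorname{Cov}\Big(\lambda,\frac{\lambda}{1+\lambda x}\Big)<0,\qquad g'(x)=-\gamma'(x)\,xa(x),$$
where the covariance is under the law proportional to $d\mu/(1+\lambda x)$. We may thus use $\Gamma=\gamma(K)$ as the variable, with $\gamma(\infty)I\prec\Gamma\preceq\gamma(0)I$. The gradient of $\Psi$ in $\Gamma$ is $D/2$, where $D=\mathcal E(\Gamma)-Ka(K)$.

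If $\mu(\{0\})>0$, then $g(x)\to\infty$ as $x\to\infty$, so the minimum is attained.

If $\mu(\{0\})=0$, then $\gamma(\infty)>0$ and $xa(x)\to1/\gamma(\infty)$. The potential and its gradient then extend continuously to the closed matrix interval, where a minimum exists. Comparison with the best linear estimator gives $\mathcal E(\Gamma)\prec\Gamma^{-1}$. So if $\Gamma$ had an eigenvector with eigenvalue $\gamma(\infty)$, increasing that eigenvalue would lower $\Psi$. The minimum is therefore attained at a finite $K$.

At a minimizer, every direction $-B$ with $B\succeq0$ is feasible, so $D\preceq0$. The direction $\gamma(0)I-\Gamma$ is also feasible, so $\operatorname{Tr}D(\gamma(0)I-\Gamma)\ge0$. It follows that $D$ is supported on $\ker K$. On that space $D$ equals the compression of $\mathcal E(\Gamma)\succeq0$. Hence $D=0$. ∎

### E.2. Proof of Theorem 2

For $H\succeq0$, reveal $f_jH^{1/2}+\xi_j$ for every row. Let $\mathcal I(H)$ be the information per row that these observations and $Y$ carry about the pairs $(f_j,z_j)$, given $(W,S)$. Define also
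$$\mathcal I_K(H)=I\big(f,z;\ fH^{1/2}+\xi,\ z\gamma(K)^{1/2}+\xi'\mid s\big)+\tfrac12\operatorname{Tr}g(K).$$
Put $\delta=N^{-1/48}$. The chain rule and Theorem 1, applied with the enlarged side information, give $|\mathcal I(H)-\inf_K\mathcal I_K(H)|\le Cd\delta^2$. So if $K$ is a near-minimizer at $H=tI$, then for all $H\succeq0$,
$$\mathcal I(H)-\mathcal I(tI)\le\mathcal I_K(H)-\mathcal I_K(tI)+Cd\delta^2.$$

Let $E(t)$ and $\bar E$ be the two error matrices in (10). For $t\ge\delta$, take $H=tI\pm\delta B$ with $0\preceq B\preceq I$. Then (12) and (13) give
$$\operatorname{Tr}BE(t+\delta)-Cd\delta\le\operatorname{Tr}B\bar E\le\operatorname{Tr}BE(t-\delta)+Cd\delta.$$
Choosing $B$ to be the positive and negative spectral projections of $E(t)-\bar E$, we obtain
$$\|E(t)-\bar E\|_1\le Cd\delta+\operatorname{Tr}\big[E(t-\delta)-E(t+\delta)\big].$$
The last term does not depend on $K$, and its integral over $[\delta,1]$ is at most $2\rho d\delta$. It therefore exceeds $d\sqrt\delta$ only on a set of measure at most $2\rho\sqrt\delta$. This proves (a).

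For (b), $I_N$ is concave in $t$, with derivative $\frac1{2N}\mathbb E\|W(Z-\widehat Z)\|^2\in[0,\rho d/2]$. For fixed $K$, the potential $\iota(t\Gamma)+\frac12\operatorname{Tr}g(K)$ is concave in $t$, with derivative $\frac12\operatorname{Tr}\Gamma\mathcal E(t\Gamma)$. The same comparison at $t\pm\delta$, using Theorem 1 with $2\rho$ in place of $\rho$, gives (11). ∎

### E.3. Proof of Corollary 1

We may assume that $\mu$ is not a point mass. Apply Theorem 2(a) with $f=z$ to the models in which each $\lambda_j$ is repeated $2^k$ times, for $k=1,2,\dots$. These models have the same potential $\Psi^t$, and the measures of their exceptional sets are summable. Hence, for almost every $t$, all minimizers of $\Psi^t$ have the same error matrix.

The function $xa(x)$ is strictly increasing, so (8) shows that the minimizer is unique. It is therefore invariant under the group. Finally, $|\Psi^t-\Psi|\le t\rho d/2$ uniformly in $K$, and we let $t\to0$. ∎

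### E.4. Proof of Corollary 2

The upper bound on $I_N$ follows from the entropy of the code and the Gaussian bound for each row of $VZ$.

For the lower bound, let $\Sigma=\operatorname{Cov}(z)$ and $\iota_G(\Gamma)=\frac12\log\det(I+\Sigma\Gamma)$. The error matrix of a Gaussian row is that of the best linear estimator. By the I-MMSE identity, $\iota_G-\iota$ is therefore nonnegative and nondecreasing. Moreover,
$$R_0d-o(d)\le\iota(\gamma_0I)\le\iota_G(\gamma_0I)\le R_0d.$$
Thus $\iota_G-\iota=o(d)$ uniformly on $\Gamma\preceq\gamma_0I$. Since $\operatorname{Tr}\Sigma\le\rho d$, strict concavity of the logarithm also gives $\|\Sigma-\rho I\|_1=o(d)$.

Truncating the eigenvalues of $\gamma(K)$ at $\gamma_0$, we obtain, uniformly in $K$ and $\mu$,
$$\Psi(K)\ge\sum_x\Big[\min\big\{R_0,\tfrac12\log(1+\rho\gamma(x))\big\}+\tfrac12g(x)\Big]-o(d),$$
where the sum is over the eigenvalues of $K$. Now $g\ge0$, and
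$$(1+\rho\gamma(x))\,a(x)=\int\frac{1+\rho\lambda}{1+x\lambda}\,d\mu.$$
Jensen's inequality then gives $\log(1+\rho\gamma(x))+g(x)\ge\int\log(1+\rho\lambda)\,d\mu$. Each summand is therefore at least the minimum in the statement. Apply Theorem 1. ∎

### E.5. Proof of Corollary 3

The excess loss $\mathcal R_d$ is the conditional information that output $d+1$ carries about $F_1$, given its input, $F_2$ and the first $d$ samples. It is nonincreasing in $d$, because the samples are exchangeable and conditioning reduces entropy. By the chain rule, $\sum_{j<d}\mathcal R_j$ is the information in the first $d$ samples. By Theorem 1 applied given $X$, this sum is within $CdN^{23/24}$ of $N\Phi_d$. Now bound $\mathcal R_d$ below by the average of $\mathcal R_d,\dots,\mathcal R_{d+k-1}$, and above by the average of $\mathcal R_{d-k},\dots,\mathcal R_{d-1}$. ∎

### E.6. Proof of Proposition 1

Let $Z=[G\ \ B]$, where $G\in\mathbb R^{N\times d}$ is standard Gaussian. Independently, let each row of $B$ be $\pm\sqrt d$ times a uniformly chosen coordinate vector, with a uniform sign. For $u,u'\in\mathbb R^d$, let $\phi(u,u')_k$ be $u_k$ clipped to $[-|u'_k|,|u'_k|]$. Write $Y=\phi(WZ)+\Xi$.

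Let $\chi(t)$ be the information in a standard Gaussian variable that is clipped to $[-t,t]$ and observed in unit Gaussian noise. This function is continuous and at most $\frac12\log2$. It vanishes at $0$ and is positive for $t>0$. Given $(W,B)$, the entries of $WG$ are independent standard Gaussians, so
$$I(G;Y\mid W,B)=\sum_{j,k}\mathbb E\,\chi\big(|(WB)_{jk}|\big).$$

The matrix $WB$ has at most $N$ nonzero columns, and $B$ has entropy $N\log(2d)$. Hence
$$I(Z;Y\mid W)\le N\log(2d)+\tfrac12N^2\log2,$$
which proves the first limit. For fixed $d$, each $(WB)_{jk}$ converges in law to $\mathcal N(0,1)$ as $N\to\infty$. This proves the second limit, with $c=\mathbb E\chi(|\xi|)$. ∎
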